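# An Exact Law for the Tightness of the SDP Relaxation of Gaussian Double-Sided QCQP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang and Palomar solve homogeneous quadratically constrained quadratic programs (QCQPs) with up to two real or three complex double-sided constraints by postprocessing the semidefinite programming (SDP) relaxation. We determine how far this approach extends for Gaussian data. Our model has a unit-norm variable of dimension $N$, independent traceless Gaussian matrices, and $m$ further double-sided constraints whose intervals contain zero. For every $N\ge2$ and every $m$, the probability of tightness equals $\mathsf{Prob}\{T\ge M\}$. Here $M$ counts the constraints violated by the unconstrained minimizer, and $T$ is a sum of binomial variables whose parameters are ratios of eigenvalue gaps of the objective. Consequently, the relaxation is tight with probability tending to one if and only if $\mathsf E[M]=o(N^{1/3})$, and it fails with probability tending to one if $\mathsf E[M]/N^{1/3}\to\infty$. We also obtain the limit law at the threshold and the failure rate below it. With the norm constraint and three equality constraints, the complex relaxation fails with probability $(1+o(1))/(8N)$.**

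***Index Terms*—Double-sided QCQP, SDP relaxation, rank-one solution, average-case lower bound, Gaussian ensembles, Kac–Rice formula.**

## I. Introduction

A nonconvex QCQP is commonly solved by computing an optimal matrix for its SDP relaxation and then extracting a vector from it. When there are few constraints, the extraction can be done without loss. Huang and Palomar [1] gave randomized procedures for this purpose, for homogeneous problems with at most two double-sided constraints in the real case and three in the complex case. Deterministic procedures follow from the rank-one decompositions in [2], [3]. All of these methods need the relaxation to be tight, that is, to have an optimal solution of rank at most one.

With one more constraint there are counterexamples, and Ai, Liang, and Yuan [4] give a test that recognizes them. Counterexamples, however, leave open the possibility that the approach of [1] works on nearly all instances with many more constraints. For other random models, tightness with high probability has been proved by Burer and Ye [5] and, for a fixed number of constraints, by Wang and Kılınç-Karzan [6]. These results rest on sufficient conditions for tightness.

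The closest earlier work is that of Amelunxen and Bürgisser [7]. They express the rank distribution of an equality-constrained SDP with Gaussian data through multidimensional integrals of Mehta type. The idea that eigenvalue spacings at the spectral edge govern the optimal rank appears in the physics of vector spin glasses [8]. Ranks of random SDPs are also studied in the recent preprint [9].

In this paper, we compute the probability of tightness exactly for a Gaussian model with double-sided constraints. The formula separates the objective from the constraints, and each interval enters through a single number. It gives failure probability zero in the cases of [1], and a positive failure probability as soon as one more nonvacuous constraint is present. It also locates the limit of the approach: the expected number of violated constraints may grow like $o(N^{1/3})$, but no faster. To our knowledge, neither the formula nor the resulting failure rates have appeared before. The lower bounds concern the SDP relaxation, and make no claim about the computational hardness of the QCQP.

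The proof counts optimality certificates by the Kac–Rice formula [10]. As in the work of Fyodorov [11], a Hessian determinant is absorbed into the eigenvalue law of a larger matrix. The additional steps are an exact integration over the multipliers of the double-sided constraints, and the interpretation of the result as a tail probability.

Section II specifies the model. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

*Notation:* Vectors and matrices are in boldface, and $\mathbf A\bullet\mathbf B=\mathrm{tr}(\mathbf{AB})$. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, with $\beta=1$ or $\beta=2$, respectively. The standard normal densities on $\mathbb R$ and $\mathbb R^s$ are $\varphi$ and $\varphi_s$. The $j$th elementary symmetric polynomial is $e_j$. For a function of one variable, $F^{[j]}=(-1)^jF^{(j)}$. Finally, $w_0=\varphi$ and
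$$w_s(t)=\int_{-\infty}^t\frac{(t-a)^{s-1}}{(s-1)!}\,\varphi(a)\,da,\qquad s\ge1,$$
so that $w_s'=w_{s-1}$.

## II. Problem Formulation

### A. The Random QCQP

Let $N\ge2$, and consider
$$\begin{aligned}\underset{\mathbf x\in\mathbb F^N}{\text{minimize}}\quad&\mathbf x^H\mathbf A_0\mathbf x\\ \text{subject to}\quad&\|\mathbf x\|^2=1,\quad b_i\le\mathbf x^H\mathbf A_i\mathbf x\le c_i,\quad i=1,\dots,m.\end{aligned}\tag{1}$$
This problem has $m+1$ constraints, so [1] covers $m\le\beta$. Its SDP relaxation is
$$\begin{aligned}\underset{\mathbf X\succeq\mathbf 0}{\text{minimize}}\quad&\mathbf A_0\bullet\mathbf X\\ \text{subject to}\quad&\mathrm{tr}\,\mathbf X=1,\quad b_i\le\mathbf A_i\bullet\mathbf X\le c_i,\quad i=1,\dots,m.\end{aligned}\tag{2}$$
We call (2) *tight* if it has a rank-one optimal solution. Otherwise, no postprocessing can return a feasible vector that attains the SDP value. We write $P_{\rm fail}$ for the probability that (2) is not tight.

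The *ordinary ensemble* is the law on Hermitian matrices over $\mathbb F$ with density proportional to $\exp(-\mathrm{tr}\,\mathbf W^2/2)$. The *centered ensemble* is the law of
$$\sqrt\rho\,\Big(\mathbf W-\frac{\mathrm{tr}\,\mathbf W}{N}\mathbf I\Big),\qquad\rho=\frac N{N-1}.$$
In both, the quadratic form at a fixed unit vector is standard normal.

Except in Proposition 3.7, we assume the following.

- The matrices $\mathbf A_0,\dots,\mathbf A_m$ are independent draws from the centered ensemble.
- The bounds are deterministic, with $-\infty\le b_i\le0\le c_i\le\infty$.

Thus each interval contains the average of its quadratic form over the unit sphere, and $\mathbf I/N$ is feasible for (2). Equalities and one-sided constraints are included. In asymptotic statements, $N\to\infty$, and $m$ and the bounds may depend on $N$.

### B. Two Counting Variables

Let $M$ be the number of constraints violated by a unit eigenvector for the smallest eigenvalue of $\mathbf A_0$. Then $M$ is independent of $\mathbf A_0$. It is a sum of independent Bernoulli variables with parameters
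$$q_i=1-\int_{b_i}^{c_i}\varphi(a)\,da.$$
We put $\mathbf q=(q_1,\dots,q_m)$ and $\bar m=\mathsf E[M]=\sum_iq_i$.

Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues of $\mathbf A_0$. Using auxiliary binomial variables that are independent given the data, define
$$T=\sum_{k=2}^N\mathrm{Binomial}(\beta,p_k),\qquad p_k=\frac{\lambda_2-\lambda_1}{\lambda_k-\lambda_1}.\tag{3}$$
Then $T$ is independent of $M$. Its law is the same for the two ensembles, since the $p_k$ are unchanged by shifting and scaling.

## III. The Probability of Tightness

### A. The Exact Law

**Proposition 3.1:** Under the assumptions of Section II, for all $N\ge2$ and $m\ge0$,
$$\mathsf{Prob}\{\text{(2) is tight}\}=\mathsf{Prob}\{T\ge M\}.\tag{4}$$
Moreover, almost surely, a tight relaxation has a unique optimal solution. For each $S\subseteq\{1,\dots,m\}$, the probability that (2) is tight with active set $S$ is
$$\mathsf{Prob}\{T\ge|S|\}\prod_{i\in S}q_i\prod_{i\notin S}(1-q_i).\tag{5}$$

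*Proof:* See Appendix A. ■

One may read $T$ as the number of active constraints that the objective can absorb. Since $p_2=1$, we always have $T\ge\beta$, which is precisely the guarantee of [1]. The terms with $k\ge3$ measure how much more is available on average. Note that (4) equates two probabilities, and does not assert that the two events coincide.

The separation in (5) comes from the following identity. Its radial part is equivalent to a known product formula for parabolic cylinder functions [12]. We give a short proof by the differentiation method of Price [13].

**Lemma 3.2:** Let $s\ge1$, let $O\subset\mathbb R^s$ be an open orthant, and write $\sigma=(1+\|\mathbf y\|^2)^{1/2}$. Suppose that $\mathbf r\in\mathbb R^s$ and $t\in\mathbb R$ satisfy $t\|\mathbf y\|\le\mathbf r^T\mathbf y$ for all $\mathbf y\in O$. Then
$$\varphi_s(\mathbf r)\int_O\sigma^{-s-1}\varphi(\sigma t-\mathbf r^T\mathbf y)\,d\mathbf y=w_s(t)\int_O\varphi_s(\mathbf r+\mathbf z)\,d\mathbf z.\tag{6}$$

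*Proof:* See Appendix B. ■

### B. Bounds in Every Dimension

Define
$$\zeta_N=\mathsf{Prob}\{T=\beta\}=\mathsf E\Big[\prod_{k=3}^N(1-p_k)^\beta\Big]>0.$$
By (4), this is the failure probability for $m=\beta+1$ equality constraints.

**Proposition 3.3:** For all $N\ge2$ and $m\ge0$,
$$\zeta_N\,\mathsf{Prob}\{M>\beta\}\le P_{\rm fail}\le\zeta_N\,e_{\beta+1}(\mathbf q).\tag{7}$$

*Proof:* See Appendix C. ■

Hence $P_{\rm fail}=0$ if and only if at most $\beta$ of the intervals differ from $\mathbb R$. The constraint count in [1] therefore cannot be raised by discarding a null set of instances, however wide the intervals are. For $m=\beta+1$, both bounds in (7) equal $\zeta_N\prod_iq_i$.

### C. The Threshold and the Failure Rate

Put $L=\sqrt{2\beta N}$. In the ordinary ensemble, the variables $N^{2/3}(2\lambda_k/L+2)$, $k=1,2$, converge jointly in distribution to the two lowest eigenvalues $\Lambda_1<\Lambda_2$ of the stochastic Airy operator [14]. Let
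$$\Gamma=\beta(\Lambda_2-\Lambda_1).$$
For $\beta=2$, the law of this spacing is described in [15], [16].

**Proposition 3.4:** If $\bar m/N^{1/3}\to\tau\in[0,\infty]$, then
$$P_{\rm fail}\to\mathsf{Prob}\{\Gamma<\tau\}.\tag{8}$$
The limit is positive for every $\tau>0$, and equals one for $\tau=\infty$. In particular, $P_{\rm fail}\to0$ if and only if $\bar m=o(N^{1/3})$.

**Proposition 3.5:** There are constants $\kappa_1,\kappa_2\in(0,\infty)$ such that, whenever $\bar m=o(N^{1/3})$,
$$P_{\rm fail}=(\kappa_\beta+o(1))\,e_{\beta+1}(\mathbf q)\,N^{-(\beta+1)/3}.\tag{9}$$
In the complex case, $\kappa_2=1/8$.

*Proof of Propositions 3.4 and 3.5:* See Appendix D. ■

In the real case, $\kappa_1=\lim_{u\downarrow0}2u^{-2}\mathsf{Prob}\{\Gamma<u\}$. We do not have a closed form for this constant.

### D. Some Extensions

The loss of tightness at the threshold is not caused by infeasibility of (1).

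**Proposition 3.6:** If $m=o(N)$, then (1) is feasible with probability tending to one.

Thus, if $m=o(N)$ and $\bar m/N^{1/3}\to\infty$, the relaxation gap is finite and positive with probability tending to one.

For $m=o(N)$, the centering assumptions can also be relaxed, at an exponentially small cost.

**Proposition 3.7:** Let the $\mathbf A_i$ be independent, all from the centered ensemble or all from the ordinary one. Let the intervals be arbitrary deterministic nonempty closed intervals, and let $\delta$ be the Euclidean distance from $\mathbf 0$ to their product. If $m=o(N)$ and $\delta\le(1-\epsilon)L$ for a fixed $\epsilon>0$, then (4) holds up to an additive error of size $e^{-\Omega(N)}$.

*Proof of Propositions 3.6 and 3.7:* See Appendix E. ■

## IV. Examples

*Example 1 (dimension three):* For $N=3$, the eigenvalue density (15) below shows that $p_3$ has density proportional to $u^\beta(1-u)^{-1-3\beta/2}$ on $(0,1)$, where $u=p_3(1-p_3)$. By symmetry, $\mathsf E[p_3]=1/2$ and $\mathsf E[p_3^2]=\mathsf E[(1-p_3)^2]=1/2-\mathsf E[u]$. For $\beta=2$, elementary integration gives $\mathsf E[u]=27\sqrt3/(4\pi)-7/2$. With $m$ equality constraints, (4) yields the following failure probabilities.

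| $m$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| Real | $0$ | $1/2$ | $1$ | $1$ | $1$ |
| Complex | $0$ | $0$ | $4-\frac{27\sqrt3}{4\pi}\approx0.279$ | $\frac{27\sqrt3}{4\pi}-3\approx0.721$ | $1$ |

*Example 2 (equalities in large dimension):* With $m=o(N^{1/3})$ complex equality constraints, (9) becomes
$$P_{\rm fail}=(1+o(1))\,\frac{m(m-1)(m-2)}{48N}.$$
The three roots of the numerator are the three complex cases solved in [1].

*Example 3 (critical width):* Take $m=\lceil N^\alpha\rceil$ with $\alpha>1/3$, and $c_i=-b_i=\sqrt{2\gamma\ln N}$ with $\gamma>0$. Then $\bar m=N^{\alpha-\gamma+o(1)}$. By Proposition 3.4, the probability of tightness tends to one if $\gamma>\alpha-1/3$, and to zero if $\gamma<\alpha-1/3$.

## V. Conclusion

For the Gaussian model considered here, the probability that a double-sided QCQP can be solved through its SDP relaxation is given by a comparison of two independent counting variables. The constraint count in [1] corresponds to the smallest possible value of one of them. Its typical value has order $N^{1/3}$, and this is the limit on the expected number of violated constraints for any postprocessing that must attain the SDP value. We have not addressed non-Gaussian or structured data, such as rank-one channel matrices.

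## Appendix

### A. Proof of Proposition 3.1

*Step 1: Local description.* Regard $f_i(\mathbf x)=\mathbf x^H\mathbf A_i\mathbf x/\|\mathbf x\|^2$ as a function on the projective space $\mathbb P$, which has real dimension $d=\beta(N-1)$. A matrix from the centered ensemble has the form
$$\mathbf A=\begin{bmatrix}a&\mathbf h^H\\ \mathbf h&\mathbf B-\frac a{N-1}\mathbf I\end{bmatrix},\qquad\mathrm{tr}\,\mathbf B=0.$$
Its density is proportional to $\exp(-\mathrm{tr}\,\mathbf A^2/(2\rho))$, and $\mathrm{tr}\,\mathbf A^2=\rho a^2+2\|\mathbf h\|^2+\mathrm{tr}\,\mathbf B^2$. Hence $a,\mathbf h,\mathbf B$ are independent.

Use the chart $\mathbf x=(1,\boldsymbol\xi/\sqrt{2\rho})$, and identify $\mathbb F^{N-1}$ with $\mathbb R^d$. Then
$$f=a+\mathbf g^T\boldsymbol\xi+\tfrac12\boldsymbol\xi^T(\mathbf C-a\mathbf I)\boldsymbol\xi+O(\|\boldsymbol\xi\|^3).\tag{10}$$
Here $a$ and $\mathbf g$ are standard normal, $\mathbf C$ is the real form of $\mathbf B/\rho$, and the three are independent. By unitary invariance, the same description holds at every point of $\mathbb P$. We give $\mathbb P$ the invariant metric for which these coordinates are orthonormal at the origin.

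Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $\mathbf C$, and let $D(t)=\det(\mathbf C-t\mathbf I)$. Since $\mathbf C$ is traceless, $\mu_1\le0$.

*Step 2: Tightness as a count.* A *pattern* is a vector $\omega\in\{-,0,+\}^m$, with support $S$ of size $s$. For $i\in S$, put $r_i=c_i$ if $\omega_i=+$, and $r_i=b_i$ if $\omega_i=-$. Patterns with an infinite $r_i$ are discarded. Let $O_\omega\subset\mathbb R^S$ be the open orthant with the signs of $\omega$. On $\mathbb P\times O_\omega$, define
$$\Phi(\mathbf x,\mathbf y)=\Big(\nabla f_0+\sum_{i\in S}y_i\nabla f_i,\ (f_i-r_i)_{i\in S}\Big).$$
At a zero, the derivative of $\Phi$ is
$$\mathbf J=\begin{bmatrix}\mathbf H&\mathbf G\\ \mathbf G^T&\mathbf 0\end{bmatrix},$$
where $\mathbf H$ is the Hessian of $f_0+\sum_Sy_if_i$, and $\mathbf G$ has columns $\nabla f_i$, $i\in S$. Let $n_\omega$ count the zeros at which $\mathbf H\succ\mathbf 0$ and $b_i<f_i<c_i$ for all $i\notin S$. We claim that, almost surely,
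$$\sum_\omega n_\omega=\mathbf 1\{\text{(2) is tight}\}.\tag{11}$$

We first exclude degenerate zeros. For fixed $(\mathbf x,\mathbf y)$, the equation $\Phi=\mathbf 0$ imposes $d+s$ independent affine conditions on the data. The triples $(\mathbf x,\mathbf y,\text{data})$ satisfying it therefore form a manifold of the same dimension as the data space. The critical points of its projection to the data space are those with $\det\mathbf J=0$. By Sard's theorem, their image is null.

The conditions $\det\mathbf H=0$, and $f_i\in\{b_i,c_i\}$ for some $i\notin S$, define null subsets of the manifold, because $a_0$ and these $a_i$ are free coordinates in each fiber. Their projections are null as well. Almost surely, then, none of these degeneracies occurs at any zero.

Suppose that $\mathbf x\mathbf x^H$ is optimal for (2). The feasible matrix $\mathbf I/N$ is positive definite and the other constraints are affine, so Lagrange multipliers exist [17, Theorem 28.2]. Thus there are $\mathbf y$ and $\nu$ with
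$$\mathbf Z=\mathbf A_0+\sum_iy_i\mathbf A_i-\nu\mathbf I\succeq\mathbf 0,\qquad\mathbf Z\mathbf x=\mathbf 0,$$
where $f_i(\mathbf x)=c_i$ if $y_i>0$, and $f_i(\mathbf x)=b_i$ if $y_i<0$. This gives a zero of $\Phi$ for the sign pattern of $\mathbf y$. The matrix $\mathbf H$ is a positive multiple of the real form of $\mathbf Z$ on $\mathbf x^\perp$. By nondegeneracy, the zero is counted.

Conversely, a counted zero gives such a matrix $\mathbf Z$, with null space spanned by $\mathbf x$. By complementarity, $\mathbf x\mathbf x^H$ is the unique optimal solution of (2). Any two counted zeros therefore have the same point $\mathbf x\in\mathbb P$ and the same active set $S$. They also have the same $\mathbf y$, since $\det\mathbf J\ne0$ forces $\mathbf G$ to have full column rank. This proves (11) and the uniqueness assertion.

*Step 3: The expected count.* The Kac–Rice formula [10, Theorems 6.2 and 6.4] applies to a smooth Gaussian map with nondegenerate one-point distributions and almost surely regular zeros. It expresses the expected weighted number of zeros as the integral of
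$$(\text{density of }\Phi\text{ at }\mathbf 0)\cdot\mathsf E\big[|\det\mathbf J|\cdot\text{weight}\ \big|\ \Phi=\mathbf 0\big].$$
In our finite-dimensional setting, this is the area formula for the projection in Step 2, so any nonnegative measurable weight is allowed.

Let $s\ge1$ and $\sigma^2=1+\|\mathbf y\|^2$. By (10), the density of $\Phi$ at $\mathbf 0$ is $(2\pi\sigma^2)^{-d/2}\varphi_s(\mathbf r)$. Given $\Phi=\mathbf 0$, the following three objects are independent.

- The values $f_i$, $i\notin S$. They lie inside their intervals with probability $\prod_{i\notin S}(1-q_i)$.
- The Hessian $\mathbf H$. It is distributed as $\sigma(\mathbf C-t\mathbf I)$, where $t=(a_0+\mathbf r^T\mathbf y)/\sigma$ is independent of $\mathbf C$ and has density $\sigma\varphi(\sigma t-\mathbf r^T\mathbf y)$.
- The matrix $\mathbf G$. Its rows are independent centered Gaussian vectors with covariance $\mathbf I-\mathbf y\mathbf y^T/\sigma^2$, which has determinant $\sigma^{-2}$.

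For $\mathbf H\succ\mathbf 0$, we have $|\det\mathbf J|=\det\mathbf H\,\det(\mathbf G^T\mathbf H^{-1}\mathbf G)$. Each $s\times s$ minor of $\mathbf G$ has second moment $s!\,\sigma^{-2}$. Diagonalizing $\mathbf H$ and applying the Cauchy–Binet formula gives
$$\mathsf E_{\mathbf G}|\det\mathbf J|=s!\,\sigma^{d-s-2}\,e_{d-s}(\mu_1-t,\dots,\mu_d-t)=\sigma^{d-s-2}D^{[s]}(t).$$
All terms vanish if $s>d$.

Put $K=(2\pi)^{-d/2}\mathrm{vol}(\mathbb P)$. Collecting the factors, we obtain
$$\mathsf E[n_\omega]=K\prod_{i\notin S}(1-q_i)\ \mathsf E\int_{-\infty}^{\mu_1}D^{[s]}(t)\,\varphi_s(\mathbf r)\int_{O_\omega}\sigma^{-s-1}\varphi(\sigma t-\mathbf r^T\mathbf y)\,d\mathbf y\,dt.$$
Here $t\le0$. Also $\mathbf r^T\mathbf y\ge0$, because $b_i\le0\le c_i$. Lemma 3.2 therefore gives
$$\mathsf E[n_\omega]=P_\omega\,K\,\mathsf E\int_{-\infty}^{\mu_1}w_s(t)D^{[s]}(t)\,dt.\tag{12}$$
In (12), $P_\omega$ is the probability that $m$ independent standard normal variables fall below, inside, or above their intervals as prescribed by $\omega$. For $s=0$, (12) is the Kac–Rice formula directly.

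*Step 4: A Taylor remainder.* For $a<\mu_1$, put $\tilde p_l=(\mu_1-a)/(\mu_l-a)$. Then
$$\frac{D(\mu_1-z(\mu_1-a))}{D(a)}=\prod_{l=1}^d(1-\tilde p_l+\tilde p_lz).\tag{13}$$
This is the generating function of a sum of independent Bernoulli variables. Let $Q_s(a,\mathbf C)$ be the probability that this sum is at least $s$. For $s\ge1$, Taylor's formula at $\mu_1$ gives
$$\int_a^{\mu_1}\frac{(t-a)^{s-1}}{(s-1)!}D^{[s]}(t)\,dt=\sum_{j\ge s}\frac{(\mu_1-a)^j}{j!}D^{[j]}(\mu_1)=D(a)Q_s(a,\mathbf C).$$
Insert the definition of $w_s$ in (12) and exchange the integrals. The result, which also holds for $s=0$, is
$$\mathsf E[n_\omega]=P_\omega\,K\,\mathsf E\int_{-\infty}^{\mu_1}\varphi(a)D(a)Q_s(a,\mathbf C)\,da.\tag{14}$$

The factor multiplying $P_\omega$ is the Kac–Rice expression for the nondegenerate local minima of $f_0$ alone, weighted by $Q_s$. Almost surely there is exactly one such minimum, the eigenvector for $\lambda_1$. At that point $a=\lambda_1$, and the Hessian eigenvalues $\mu_l-a$ are the numbers $(\lambda_k-\lambda_1)/\rho$, $k\ge2$, each repeated $\beta$ times. The $\tilde p_l$ are therefore the $p_k$ of (3), each repeated $\beta$ times. Hence
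$$\mathsf E[n_\omega]=P_\omega\,\mathsf{Prob}\{T\ge s\}.$$
Summing over the patterns with support $S$ gives (5), and summing over $S$ gives (4). ■

### B. Proof of Lemma 3.2

Let $\phi_k$ be the standard bivariate normal density with correlation $k\in[0,1)$. It satisfies $\partial_k\phi_k(u,v)=\partial_u\partial_v\phi_k(u,v)$. Fix $\gamma\ge t$. Put $\Psi_0(k)=\phi_k(t,\gamma)$ and
$$\Psi_j(k)=\iint_{u<t,\ v>\gamma}\frac{(t-u)^{j-1}(v-\gamma)^{j-1}}{((j-1)!)^2}\,\phi_k(u,v)\,du\,dv,\qquad j\ge1.$$
Integration by parts gives $\Psi_j'=-\Psi_{j-1}$. As $k\uparrow1$, the distribution concentrates on $u=v$. Since $t\le\gamma$, it follows that $\Psi_j(k)\to0$ for $j\ge1$. Thus $\Psi_j(k)=\int_k^1\Psi_{j-1}$, and iteration yields
$$\int_0^1k^{s-1}\phi_k(t,\gamma)\,dk=(s-1)!\,\Psi_s(0)=w_s(t)\int_0^\infty v^{s-1}\varphi(\gamma+v)\,dv.$$

Now use polar coordinates in (6). Fix a unit vector $\boldsymbol\theta\in O$ and let $\gamma=\mathbf r^T\boldsymbol\theta\ge t$. On the ray $\mathbf y=v\boldsymbol\theta$, substitute $k=v/\sigma$. Then $dv=\sigma^3dk$ and $\sigma=(1-k^2)^{-1/2}$. The radial integral on the left of (6) becomes
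$$\varphi_s(\mathbf r)\int_0^1k^{s-1}\sigma\varphi(\sigma(t-k\gamma))\,dk=\frac{\varphi_s(\mathbf r)}{\varphi(\gamma)}\int_0^1k^{s-1}\phi_k(t,\gamma)\,dk.$$
Since $\varphi_s(\mathbf r)\varphi(\gamma+v)/\varphi(\gamma)=\varphi_s(\mathbf r+v\boldsymbol\theta)$, this equals the radial integral on the right of (6). ■

### C. Proof of Proposition 3.3

Appendices C and D concern only the laws of $T$ and $M$, so we use the ordinary ensemble. Its ordered eigenvalues have density proportional to [18]
$$\prod_{k<l}(\lambda_l-\lambda_k)^\beta\prod_k\varphi(\lambda_k).\tag{15}$$

The lower bound in (7) follows from (4), since $T=\beta$ and $M>\beta$ imply $T<M$. For the upper bound, we show that
$$R(n)=\mathsf{Prob}\{T<n\}\Big/\binom n{\beta+1}\quad\text{is nonincreasing for }n\ge\beta+1.\tag{16}$$
This is clear for $N=2$, so let $N\ge3$. Condition on $\lambda_3,\dots,\lambda_N$, and put $F(t)=\prod_{k\ge3}(\lambda_k-t)^\beta$. As in (13), given all the eigenvalues, the event $T=\beta+j$ has probability
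$$\frac{(\lambda_2-\lambda_1)^jF^{[j]}(\lambda_2)}{j!\,F(\lambda_1)}.$$
Integrate this against (15) in $\lambda_1$ and $\lambda_2$. Up to a factor independent of $j$, the result is $\binom{\beta+j}{\beta}U_j$, where
$$U_j=\int_{-\infty}^{\lambda_3}w_{\beta+j+1}\,\varphi\,F\,F^{[j]}\,dt.$$

We need two inequalities. First, $FF^{[j+1]}\le F^{[1]}F^{[j]}$ for $t<\lambda_3$, because $(j+1)e_{j+1}\le e_1e_j$ for nonnegative arguments. Second,
$$w_n(t)=w_{n+1}'(t)=\int_0^\infty\frac{u^n}{n!}(u-t)\varphi(t-u)\,du\ge-t\,w_{n+1}(t).$$
Take $n=\beta+j+1$. Since $F(\lambda_3)=0$, integration by parts gives
$$2U_{j+1}\le-\int_{-\infty}^{\lambda_3}w_{n+1}\varphi\,(FF^{[j]})'\,dt=\int_{-\infty}^{\lambda_3}(w_n-tw_{n+1})\,\varphi FF^{[j]}\,dt\le2U_j.$$
Thus $\mathsf{Prob}\{T=\beta+j\}/\binom{\beta+j}\beta$ is nonincreasing in $j$. Since $\sum_{j=0}^{n-\beta-1}\binom{\beta+j}\beta=\binom n{\beta+1}$, the number $R(n)$ is a weighted running average of this sequence. This proves (16).

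Finally, $R(\beta+1)=\zeta_N$, so (4) gives $P_{\rm fail}\le\zeta_N\mathsf E\binom M{\beta+1}=\zeta_Ne_{\beta+1}(\mathbf q)$. ■

### D. Proof of Propositions 3.4 and 3.5

Besides the edge limit quoted in Section III.C, we use three standard facts [18].

- The empirical law of the numbers $\hat\lambda_k=2\lambda_k/L$ converges to the semicircle law on $[-2,2]$.
- For $k=1,2$, we have $\mathsf E[\lambda_k]/L\to-1$.
- A 1-Lipschitz function of $(\lambda_1,\dots,\lambda_N)$ deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.

Put $\eta=\lambda_2-\lambda_1$ and $\Gamma_N=\eta L/N^{1/3}$. The edge limit says that $\Gamma_N\to\Gamma$ in distribution, where $0<\Gamma<\infty$ almost surely.

*Step 1: The limit of $T$.* Let $\Sigma=\beta\sum_{k\ge2}(\lambda_k-\lambda_1)^{-1}$, and let $\Sigma'$ be the same sum over $k\ge3$. For $v>0$, on the event $\hat\lambda_1\ge-2-v$,
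$$\frac{\Sigma'}L\ge\frac1N\sum_{k\ge3}\frac1{\max(\hat\lambda_k+2,0)+v}.$$
The summand is a bounded Lipschitz function of $\hat\lambda_k$, and its semicircle mean tends to $1$ as $v\downarrow0$. The three facts imply that, for each fixed $\epsilon\in(0,1)$,
$$\mathsf{Prob}\{\Sigma'<(1-\epsilon)L\}\le e^{-\Omega(N)}.\tag{17}$$

The logarithmic derivative of (15) in $\lambda_1$ is $-\lambda_1-\Sigma$, and (15) vanishes at $\lambda_1=\lambda_2$. Hence $\mathsf E[\Sigma]=-\mathsf E[\lambda_1]=(1+o(1))L$. Together with (17), this shows that $\Sigma/L\to1$ in mean.

Given the eigenvalues, $T$ has mean $\eta\Sigma$ and variance at most $\eta\Sigma$. By Chebyshev's inequality,
$$T/N^{1/3}\to\Gamma\quad\text{in distribution}.\tag{18}$$

*Step 2: Small spacings.* Substitute $\lambda_{1,2}=\mu\mp\eta/2$ in (15), and divide by $\eta^\beta$. The result is log-concave on the convex set $\{\eta\ge0,\ \mu+\eta/2<\lambda_3<\dots<\lambda_N\}$. It depends on $\eta$ only through the nonincreasing factor
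$$e^{-\eta^2/4}\,\mathbf 1\{\mu+\eta/2<\lambda_3\}\prod_{k\ge3}\big((\lambda_k-\mu)^2-\eta^2/4\big)^\beta.$$
Marginals of log-concave functions are log-concave [19]. Hence $\Gamma_N$ has density $u^\beta h_N(u)$, where $h_N$ is nonincreasing and log-concave on $[0,\infty)$. In particular, for $u>0$,
$$h_N(u)\le(\beta+1)u^{-\beta-1},\qquad h_N(u)\le h_N(0)\le\frac{h_N(u)^2}{h_N(2u)}.\tag{19}$$

By Helly's theorem, every subsequence has a further subsequence on which $h_N$ converges pointwise on $(0,\infty)$ to a nonincreasing function $h$. Dominated convergence on compact intervals shows that $u^\beta h(u)$ is a density of $\Gamma$. Thus $h$ is positive near zero, and $h(0+)$ does not depend on the subsequence.

Passing to the limit in (19) for one small $u$ shows that $h_N(0)$ is bounded, so $h(0+)<\infty$. Letting $u\downarrow0$ then gives $h_N(0)\to h(0+)$. Define $\kappa_\beta=\beta!\,h(0+)\in(0,\infty)$. We have shown that
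$$\beta!\,h_N(0)\to\kappa_\beta,\qquad\mathsf{Prob}\{\Gamma<u\}\sim\frac{\kappa_\beta u^{\beta+1}}{(\beta+1)!}\quad(u\downarrow0).\tag{20}$$

*Step 3: The threshold.* Suppose that $\bar m/N^{1/3}\to\tau$. Since $\mathrm{Var}(M)\le\bar m$, we have $M/N^{1/3}\to\tau$ in probability, also when $\tau=\infty$. The law of $\Gamma$ has no atoms, so (4) and (18) give (8). The limit is positive for $\tau>0$ by (20). The last assertion of Proposition 3.4 follows by passing to subsequences.

*Step 4: The failure rate.* We have $\prod_{k\ge3}(1-p_k)^\beta\le e^{-\eta\Sigma'}$. By (17) and (19),
$$\zeta_N\le h_N(0)\int_0^\infty u^\beta e^{-(1-\epsilon)N^{1/3}u}\,du+e^{-\Omega(N)}.$$
Since $\epsilon$ is arbitrary, $\zeta_N\le(\kappa_\beta+o(1))N^{-(\beta+1)/3}$. With (7), this gives the upper bound in (9).

For the lower bound, fix $u>0$ and let $n=\lceil uN^{1/3}\rceil$. Given that $\beta+1$ specified constraints are violated, $M$ has mean at most $\bar m+\beta+1$. Apply Markov's inequality and sum over the choices of these constraints. This gives
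$$\mathsf E\Big[\binom M{\beta+1}\mathbf 1\{M>n\}\Big]\le e_{\beta+1}(\mathbf q)\,\frac{\bar m+\beta+1}n.$$
When $\bar m=o(N^{1/3})$, (4) and (16) therefore imply
$$P_{\rm fail}\ge(1-o(1))\,R(n)\,e_{\beta+1}(\mathbf q).$$
By (18), $N^{(\beta+1)/3}R(n)\to(\beta+1)!\,u^{-\beta-1}\mathsf{Prob}\{\Gamma<u\}$. By (20), this tends to $\kappa_\beta$ as $u\downarrow0$, which proves (9).

*Step 5: The complex constant.* We use a boundary identity of Rellich type. Let $\beta=2$, and write the normalized density (15) as $\psi^2$, where
$$\psi\propto e^{-\|\boldsymbol\lambda\|^2/4}\prod_{k<l}(\lambda_l-\lambda_k).$$
The product is harmonic and homogeneous, so $\nabla^2\psi=(\|\boldsymbol\lambda\|^2/4-N^2/2)\psi$. The vector field
$$\mathbf V=2(\partial_1\psi)\nabla\psi-\|\nabla\psi\|^2\,(1,0,\dots,0)^T$$
thus has divergence $(\|\boldsymbol\lambda\|^2/4-N^2/2)\,\partial_1(\psi^2)$. Since $\psi$ vanishes on the boundary of the chamber $\lambda_1<\dots<\lambda_N$, this divergence integrates to $-\mathsf E[\lambda_1]/2$.

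On the boundary, $\nabla\psi$ is parallel to the outer normal $\mathbf n$, so $\mathbf V^T\mathbf n=n_1\|\nabla\psi\|^2$. Only the wall $\lambda_1=\lambda_2$ has $n_1\ne0$. On that wall,
$$n_1\,dS=d\mu\,d\lambda_3\cdots d\lambda_N,\qquad\|\nabla\psi\|^2=2\lim_{\eta\downarrow0}\psi^2/\eta^2.$$
The flux is therefore $2h_N(0)L^3/N$. By the divergence theorem and $L^2=4N$,
$$h_N(0)=\frac{-N\,\mathsf E[\lambda_1]}{4L^3}\to\frac1{16}.$$
Hence $\kappa_2=1/8$. This agrees with the small-spacing expansion in [16]. ■

### E. Proof of Propositions 3.6 and 3.7

For a unit vector $\boldsymbol\theta\in\mathbb R^{m+1}$, the matrix $\mathbf A(\boldsymbol\theta)=\sum_{i=0}^m\theta_i\mathbf A_i$ has the law of $\mathbf A_0$. Let $\chi$ be the maximum of its spectral norm over $\boldsymbol\theta$. A net of fixed mesh on the sphere has $e^{O(m)}=e^{o(N)}$ points. Gaussian concentration on a $1/2$-net shows that $\chi\le4L$ with probability $1-e^{-\Omega(N)}$.

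*Proposition 3.6.* Let $\mathcal A(\mathbf x)=(\mathbf x^H\mathbf A_i\mathbf x)_{i=1}^m$. For $\mathbf u\in\mathbb F^{N-1}\cong\mathbb R^d$,
$$\mathcal A(1,\mathbf u)=\mathbf a+\mathbf Y\mathbf u+\mathcal A(0,\mathbf u),$$
where $\mathbf a$ is standard normal and $\mathbf Y$ has independent centered normal entries of variance $2\rho$. With probability tending to one, $\|\mathbf a\|=o(\sqrt N)$ and $\mathbf Y$ has a right inverse $\mathbf Y^+$ of spectral norm $O(N^{-1/2})$. In that case $4\chi\|\mathbf Y^+\|^2\|\mathbf a\|\le1$ for large $N$, provided $\chi\le4L$.

Since $\|\mathcal A(\mathbf x)\|\le\chi\|\mathbf x\|^2$, the map $\mathbf z\mapsto-\mathbf a-\mathcal A(0,\mathbf Y^+\mathbf z)$ then sends the ball of radius $2\|\mathbf a\|$ into itself. Brouwer's theorem gives a fixed point, at which $\mathcal A(1,\mathbf Y^+\mathbf z)=\mathbf 0$. Normalizing this vector gives a feasible point of (1).

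*Proposition 3.7.* Expansion (10) also holds for the ordinary ensemble, with $\rho=1$ and with $\mathbf B$ the lower right block of $\mathbf A$. In Appendix A, the centering assumptions were otherwise used only to obtain multipliers and to verify the hypothesis of Lemma 3.2.

Let $\mathcal E$ be the event that $\lambda_{\min}(\mathbf A(\boldsymbol\theta))<-\delta$ for all unit $\boldsymbol\theta$. Concentration on an $\epsilon/10$-net, together with $\chi\le4L$, gives $\mathsf{Prob}(\mathcal E)\ge1-e^{-\Omega(N)}$.

On $\mathcal E$, the convex set $\{(\mathbf A_i\bullet\mathbf X)_{i=1}^m:\mathbf X\succeq\mathbf 0,\ \mathrm{tr}\,\mathbf X=1\}$ has support function greater than $\delta$ in every direction. Its interior thus contains the point $\mathbf z^\star$ of the product of intervals that is nearest to $\mathbf 0$. Hence (2) has a positive definite feasible matrix, and multipliers exist.

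At a counted zero, $t=\lambda_{\min}(\mathbf A(\boldsymbol\theta))$ with $\boldsymbol\theta=(1,\mathbf y)/\sigma$. Let $n'$ be the number of counted zeros with $t<-\delta$. By Step 2 of Appendix A, almost surely $n'\le1$, and $n'$ equals the indicator of tightness on $\mathcal E$.

For $\mathbf y\in O_\omega$, we have $\mathbf r^T\mathbf y\ge\sum_{i\in S}z_i^\star y_i\ge-\delta\|\mathbf y\|$. Lemma 3.2 therefore applies for $t<-\delta$. It follows that $\mathsf E[n']$ is the sum of the right sides of (12), with the upper limit replaced by $\min(\mu_1,-\delta)$.

This replacement matters only when $\mu_1>-\delta$. By Step 4 of Appendix A, the unmodified sum is $\mathsf{Prob}\{T\ge M\}$, and the replacement changes it by at most
$$K\,\mathsf E\Big[\mathbf 1\{\mu_1>-\delta\}\int_{-\infty}^{\mu_1}\varphi(a)D(a)\,da\Big]=\mathsf{Prob}\Big\{\lambda_1+\frac{\lambda_2-\lambda_1}\rho>-\delta\Big\}.$$
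This is at most $\mathsf{Prob}\{\lambda_2>-\delta\}\le e^{-\Omega(N)}$. ■

## References

[1] Y. Huang and D. P. Palomar, "Randomized algorithms for optimal solutions of double-sided QCQP with applications in signal processing," *IEEE Trans. Signal Process.*, vol. 62, no. 5, 2014.

[2] J. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, vol. 28, no. 2, pp. 246–267, 2003.

[3] Y. Huang and S. Zhang, "Complex matrix decomposition and quadratic programming," *Math. Oper. Res.*, vol. 32, no. 3, pp. 758–768, 2007.

[4] W. Ai, W. Liang, and J. Yuan, "On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints," arXiv:2304.04174.

[5] S. Burer and Y. Ye, "Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs," *Math. Program.*, vol. 181, 2020.

[6] A. L. Wang and F. Kılınç-Karzan, "A geometric view of SDP exactness in QCQPs and its applications," arXiv:2011.07155.

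[7] D. Amelunxen and P. Bürgisser, "Intrinsic volumes of symmetric cones and applications in convex programming," *Math. Program.*, vol. 149, pp. 105–130, 2015.

[8] T. Aspelmeier and M. A. Moore, "Generalized Bose–Einstein phase transition in large-$m$ component spin glasses," *Phys. Rev. Lett.*, vol. 92, 077201, 2004.

[9] "Optimal rank and stability of random semidefinite programs," arXiv:2612.48601.

[10] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[11] Y. V. Fyodorov, "Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices," *Phys. Rev. Lett.*, vol. 92, 240601, 2004.

[12] M. L. Glasser, "An integral representation for the product of two parabolic cylinder functions having unrelated arguments," *Integral Transforms Spec. Funct.*, vol. 26, 2015.

[13] R. Price, "A useful theorem for nonlinear devices having Gaussian inputs," *IRE Trans. Inf. Theory*, vol. 4, pp. 69–72, 1958.

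[14] J. Ramírez, B. Rider, and B. Virág, "Beta ensembles, stochastic Airy spectrum, and a diffusion," *J. Amer. Math. Soc.*, vol. 24, pp. 919–944, 2011.

[15] N. S. Witte, F. Bornemann, and P. J. Forrester, "Joint distribution of the first and second eigenvalues at the soft edge of unitary ensembles," *Nonlinearity*, vol. 26, 2013.

[16] A. Perret and G. Schehr, "Near-extreme eigenvalues and the first gap of Hermitian random matrices," *J. Stat. Phys.*, vol. 156, pp. 843–876, 2014.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[18] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge Univ. Press, 2010.

[19] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.
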